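# Logarithmic Posterior Rates for the Intercept in Semi-parametric Regression with Polya Tree Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In linear regression with an unknown error density having a fixed quantile at zero, a suitable Polya tree prior is known to give a consistent posterior. We determine how far this can be improved for the intercept. We assume bounded random covariates, a fixed smooth centering density, and a smooth positive error density whose tails are controlled by those of the centering density. The tree parameters $a_l$ grow subexponentially and satisfy $\sum a_l^{-1}<\infty$. We show that the posterior concentrates at a polynomial rate around a non-random point with the correct slope and a displaced intercept, and we find the displacement asymptotically. The intercept converges at a polynomial rate if and only if an explicit signed measure vanishes. The measure vanishes in median regression when both densities are symmetric. It does not vanish when the centering is normal and the mean of the errors differs from their median, nor, at any quantile other than the median, when the prior is centered at the true density. In these cases, for $a_l=\kappa l^\gamma$, the error has order $(\log n)^{-\gamma}$ or $(\log n)^{-\gamma-1}$, with a log-periodic coefficient, and credible intervals have vanishing coverage along a set of sample sizes of logarithmic density one. If the measure does not vanish, non-monotone parameters with $\sum a_l^{-1/2}<\infty$ can make the convergence arbitrarily slow along a subsequence.

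*AMS* (2000) *subject classification.* Primary 62G20, 62F15; secondary 62J05.

*Keywords and phrases.* Polya tree, quantile regression, posterior convergence rate, semi-parametric bias, lower bound.

## 1 Introduction

Linear regression with an unknown error density needs a constraint to identify the intercept. One may require the density to be symmetric, or only fix one of its quantiles. The second constraint is easily built into a Polya tree, by making the first split non-random. This is the basis of the median regression methods of Walker and Mallick (1999) and Hanson and Johnson (2002), where a common choice of parameter at stage $l$ of the tree is $a_l=\kappa l^2$.

Dirichlet priors can give an inconsistent posterior under either constraint; see Diaconis and Freedman (1986) and Doss (1985). For symmetric errors, Ghosal *et al.* (1999) and Amewou-Atisso *et al.* (2003) showed that Polya trees with $\sum a_l^{-1/2}<\infty$ restore consistency. Wu and Ghosal (2008, Theorem 3.1 and Remark 3.1) replaced symmetry by a quantile constraint and obtained consistency in multiple regression. Their theorem gives no rate. Since regression quantiles are $\sqrt n$-consistent (Koenker and Bassett, 1978), one may hope that the posterior converges at least at some polynomial rate.

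In this paper, we show that this hope fails for the intercept once symmetry is dropped. Under the smoothness, tail and growth conditions (A1)–(A4) of Section 2, we give a necessary and sufficient condition for a polynomial rate. For $a_l=\kappa l^\gamma$ we find the logarithmic rate that typically holds instead. We also show that the hypotheses of Wu and Ghosal imply no rate at all. The reason is that the fine stages of the tree fit noise, at a cost in log marginal likelihood of order $n/(\log n)^\gamma$ when $a_l=\kappa l^\gamma$. This cost is invisible to a consistency argument. However, it depends on the position of the residuals relative to the partition, and the posterior moves the intercept in order to reduce it.

Bias caused by the prior on a nuisance parameter has been studied by Castillo (2012) and Castillo and Rousseau (2015), as an obstacle to the Bernstein-von Mises theorem. Chae *et al.* (2019) proved such a theorem for regression with symmetric errors under other priors. Castillo (2017) obtained rates for Polya trees with exponentially growing parameters in density estimation, and Shenoy and Weinstein (2026) treated truncated trees in a deconvolution problem. We know of no earlier determination of the rate for the intercept under the priors considered here. The cost of a single split is a Bayes redundancy in the sense of Clarke and Barron (1990). The small periodic fluctuations that arise on summing over stages are familiar from the analysis of digital trees (Flajolet *et al.*, 1995), from which we borrow the use of transforms.

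The general result is given in Section 2. Sections 3–5 treat the criterion for a polynomial rate, parameters of power growth and arbitrarily slow convergence, respectively. A discussion follows, and the lemmas are proved in the appendix.

## 2 Location of the Posterior

Let $Y_i=\alpha+X_i^T\beta+\varepsilon_i$, where the $X_i\in\mathbb R^d$ are i.i.d. and independent of the i.i.d. errors $\varepsilon_i$. The error density $f$ satisfies $\int_{-\infty}^0f=\tau$ for a fixed $\tau\in(0,1)$. Write $\theta=(\alpha,\beta)$. Let $\theta_0$ and $f_0$ be the true values, and let $F_0$ be the distribution function of $f_0$.

Fix a centering density $g$ with $\int_{-\infty}^0g=\tau$. Put
$$\tilde g=\frac g{2\tau}\ \text{ on }(-\infty,0],\qquad \tilde g=\frac g{2(1-\tau)}\ \text{ on }(0,\infty),$$
and let $\tilde G$ be the distribution function of $\tilde g$. For the median, $\tilde g=g$.

A dyadic subinterval of $(0,1)$ of length $2^{-l}$ is called a cell of level $l$. Give mass $1/2$ to each cell of level 1. At stage $l\ge2$, divide the mass of each cell of level $l-1$ between its halves in independent $\mathrm{Beta}(a_l,a_l)$ proportions. If $\sum a_l^{-1}<\infty$, this defines a random density $p$ on $(0,1)$ (Kraft, 1964). The prior for $f$ is the law of $g\cdot(p\circ\tilde G)$. It has mean $g$ and satisfies the quantile constraint. Independently, $\theta$ has prior $\mu$. We write $\Pi_n$ for the posterior given $n$ observations.

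We use the following conditions.

**(A1)** $X$ is bounded with nonsingular covariance matrix, and $\mu$ has a density which is continuous and positive at $\theta_0$.

**(A2)** $g$ is positive and twice continuously differentiable, and $(\log g)''$ is bounded.

**(A3)** $f_0$ is positive and twice continuously differentiable, $f_0'$ and $f_0''$ are integrable, and $\int f_0g^{-\eta}<\infty$ for some $\eta>0$.

**(A4)** $\sum a_l^{-1}<\infty$ and $\log a_l=o(l)$.

Normal, logistic and Student densities satisfy (A2). For these, the last part of (A3) asks for a finite moment $\mathrm Ee^{\xi\varepsilon^2}$, $\mathrm Ee^{\xi|\varepsilon|}$ or $\mathrm E|\varepsilon|^\xi$, respectively, for some $\xi>0$.

Put $\psi=g'/g$, $t_-=\log\{2\tau f_0(0)/g(0)\}$ and $t_+=\log\{2(1-\tau)f_0(0)/g(0)\}$.

DEFINITION 2.1. The *imbalance* of $f_0$ relative to $g$ is the finite signed measure $\nu$ defined, for bounded $\varphi$, by
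$$\int\varphi\,d\nu=\int f_0(x)\psi(x)\,\varphi\Big(\log\frac{f_0(x)}{\tilde g(x)}\Big)dx+f_0(0)\int_{t_+}^{t_-}\varphi(t)\,dt .$$

The last integral is oriented, and it vanishes for the median. In particular,
$$\nu(\mathbb R)=\mathrm E\psi(\varepsilon)+f_0(0)\log\frac{\tau}{1-\tau}.\tag{2.1}$$

Next we define the cost of the tree. With $B$ the beta function, let
$$w_a(j,k)=\log\frac{2^{j+k}B(a+j,a+k)}{B(a,a)},\qquad c_a(\lambda)=-\mathrm E\,w_a(N_-,N_+),$$
where $N_\pm$ are independent Poisson variables with mean $\lambda/2$. Put $k_a(t)=e^{-t}c_a(e^t)$ and
$$R(s)=\sum_{l\ge2}k_{a_l}\big(s-(l-1)\log2\big),\qquad b(s)=\int R'(s+t)\,\nu(dt).$$

THEOREM 2.1. *Suppose that* (A1)–(A4) *hold. Then there are $\rho>0$ and a non-random sequence $\delta_n\to0$, satisfying*
$$\delta_n=-(1+o(1))\,\frac{\tau(1-\tau)}{f_0(0)^2}\,b(\log n),\tag{2.2}$$
*such that*
$$\Pi_n\big\{|\alpha-\alpha_0-\delta_n|+\|\beta-\beta_0\|\le n^{-\rho}\big\}\to1\quad\text{in probability}.$$

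To prove this theorem, we use three lemmas. Throughout, $c$ and $C$ denote positive constants that may change from line to line. Put $\eta_0=\min(\eta,1)/2$, $s_l=l\log2+\log a_l$ and
$$W(t)=\tfrac12e^{-t}\Big\{\log(1+e^t)-\frac{e^t}{1+e^t}\Big\}.$$
The function $W$ is positive. It and each of its derivatives are $O(e^{-|t|/2})$.

LEMMA 2.1. *For any $a_*>0$, uniformly in $a\ge a_*$ and $t\in\mathbb R$, and with $v=t-\log(2a)$, we have $k_a\ge0$ and*
$$k_a^{(i)}(t)=\frac{W^{(i)}(v)}{2a}+O(a^{-2}e^{-|v|})\quad(i=0,1),\qquad |k_a^{(i)}(t)|\le Ca^{-1}e^{-|v|/2}\quad(i=0,1,2).$$
*Under* (A2) *and* (A3), *$\int e^{\eta_0|t|}|\nu|(dt)<\infty$.*

It follows that $R$, $R'$ and $R''$ are bounded by $C\sum_la_l^{-1}e^{-|s-s_l|/2}$. Hence they are bounded and integrable, tend to zero as $s\to\infty$, and are $O(e^{s/2})$ as $s\to-\infty$. Put $\Phi(x)=\int W'(x+t)\,\nu(dt)$. Then $\Phi$, $\Phi'$ and $\Phi''$ are $O(e^{-\eta_0|x|})$, and
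$$b(s)=\sum_{l\ge2}\Big\{\frac{\Phi(s-s_l)}{2a_l}+O\big(a_l^{-2}e^{-\eta_0|s-s_l|}\big)\Big\}.\tag{2.3}$$

In the proofs we may take $\theta_0=0$ and $\mathrm EX=0$. Centering $X$ changes $\alpha-\alpha_0$ by a linear function of $\beta-\beta_0$, which affects the theorem only through the value of $\rho$. Let $B_0$ be a closed ball about zero on which $|\alpha|+|X^T\beta|\le1$ almost surely. The residuals $e_i(\theta)=\varepsilon_i-\alpha-X_i^T\beta$ have density
$$f_\theta(e)=\mathrm Ef_0(e+\alpha+X^T\beta),$$
with distribution function $F_\theta$. Let $\ell_n(\theta)$ be the log likelihood with $f$ integrated out. Write $\mathrm{kl}(x,\tau)$ for the Kullback-Leibler divergence between Bernoulli laws with means $x$ and $\tau$. Define
$$C_n(\theta)=\int f_\theta\,R\Big(\log n+\log\frac{f_\theta}{\tilde g}\Big),$$
$$D_n(\theta)=\mathrm{kl}(F_\theta(0),\tau)+\int f_0\log f_0-\int f_\theta\log f_\theta+C_n(\theta).$$

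LEMMA 2.2. *Under* (A1)–(A4), *there is $\rho_1\in(0,1)$ such that, with probability tending to one,*
$$\sup_{\theta\in B_0}\Big|n^{-1}\ell_n(\theta)-\int f_0\log f_0+D_n(\theta)\Big|\le n^{-\rho_1}.$$
*Moreover, for large $n$, $|D_n(\theta)-D_n(\theta')|\le n^{-\rho_1}$ whenever $\theta,\theta'\in B_0$ and $\|\theta-\theta'\|\le1/n$.*

LEMMA 2.3. *Under* (A1)–(A4), *$D_n(0)\to0$. There are a ball $B_1\subset B_0$ about zero and a sequence $\delta_n\to0$ satisfying* (2.2) *such that, with $\theta_n=(\delta_n,0)$ and for large $n$,*
$$D_n(\theta)\ge D_n(\theta_n)+c\|\theta-\theta_n\|^2,\qquad\theta\in B_1.$$

These lemmas are proved in the appendix.

PROOF OF THEOREM 2.1. The ball of radius $1/n$ about $\theta_n$ has prior probability at least $cn^{-d-1}$. By Lemma 2.2, with probability tending to one,
$$\int e^{\ell_n}d\mu\ge cn^{-d-1}\exp\Big\{n\int f_0\log f_0-nD_n(\theta_n)-2n^{1-\rho_1}\Big\}.\tag{2.4}$$
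By Lemmas 2.2 and 2.3, the posterior probability of $\{\theta\in B_1:\|\theta-\theta_n\|>n^{-\rho_1/3}\}$ is then at most
$$Cn^{d+1}\exp\{-cn^{1-2\rho_1/3}+3n^{1-\rho_1}\}\to0 .$$

For the complement of $B_1$ we use the testing argument of Schwartz (1965). Let $Z_i=(1,X_i^T)^T$ and
$$T_n(\theta)=n^{-1}\sum_iZ_i\big(\mathbb 1\{e_i(\theta)\le0\}-\tau\big).$$
Half-spaces form a VC class, so $T_n(\theta)$ converges uniformly in $\theta$, in probability, to $\mathrm E[Z\{F_0(Z^T\theta)-\tau\}]$. The inner product of this limit with $\theta/\|\theta\|$ is continuous and positive for $\theta\ne0$, and is nondecreasing along rays. Hence, for some $\xi>0$, the event $E_n=\{\inf_{\theta\notin B_1}\|T_n(\theta)\|\ge\xi\}$ has probability tending to one.

Under any parameter $(\theta,f)$, the summands of $T_n(\theta)$ are bounded and centered. Fubini's theorem and Hoeffding's inequality therefore give
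$$\mathrm E\Big[\mathbb 1_{E_n}\int_{B_1^c}\frac{e^{\ell_n(\theta)}}{\prod_if_0(\varepsilon_i)}\,d\mu(\theta)\Big]\le Ce^{-cn}.$$
Since $D_n(\theta_n)\le D_n(0)\to0$, (2.4) and the law of large numbers show that the same integral over the whole parameter space is at least $e^{-o_P(n)}$. Thus $\Pi_n(B_1^c)\to0$ in probability, and any $\rho<\rho_1/3$ will do. □

REMARK 2.1. Along any sequence on which $|\delta_n|>n^{-\rho}$, an equal-tailed credible interval for $\alpha$, of any fixed level, misses $\alpha_0$ with probability tending to one.

REMARK 2.2. The displacement also affects the fitted distribution. At the point $\alpha+x^T\beta$, the fitted conditional distribution function of $Y$ equals $\tau$, while the true one equals $F_0(\alpha-\alpha_0+x^T(\beta-\beta_0))$. For fixed $x$, their Kolmogorov distance is thus at least $c|\delta_n|-Cn^{-\rho}$, with posterior probability tending to one.

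## 3 A Criterion for a Polynomial Rate

The function $b$ is a convolution of $R'$ with $\nu$. We now show that no choice of parameters satisfying (A4) can make it exponentially small unless $\nu=0$.

THEOREM 3.1. *Suppose that* (A1)–(A4) *hold.*

(i) *If $\nu=0$, then $\Pi_n\{|\alpha-\alpha_0|\le n^{-\rho}\}\to1$ in probability for some $\rho>0$.*

(ii) *If $\nu\ne0$, then for every $\xi>0$, $\Pi_n\{|\alpha-\alpha_0|\le n^{-\xi}\}\to0$ in probability along a subsequence.*

(iii) *If $\nu\ne0$ and $a_l=O(l^A)$ for some $A$, then for some $A'$, $\Pi_n\{|\alpha-\alpha_0|\le(\log n)^{-A'}\}\to0$ in probability along a subsequence.*

PROOF. Part (i) is immediate from Theorem 2.1. Let $\nu\ne0$, and put
$$\hat R(z)=\int e^{-zs}R(s)\,ds,\qquad\hat b(z)=\int e^{-zs}b(s)\,ds,\qquad\hat\nu(z)=\int e^{zt}\nu(dt).$$
By Lemma 2.1, $\hat\nu$ is analytic on $|\mathrm{Re}\,z|<\eta_0$, and it is not identically zero. Also $|b(s)|\le Ce^{\eta_0s}$, and $\hat R(z)$ stays bounded as $z\downarrow0$. Fubini's theorem gives
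$$\hat b(z)=z\,\hat\nu(z)\,\hat R(z),\qquad0\le\mathrm{Re}\,z<\eta_0.\tag{3.1}$$
Since $a_l\to\infty$ and all terms of $R$ are nonnegative, Lemma 2.1 also gives, for large $l$,
$$R(s)\ge c/a_l\qquad\text{for }s\in[s_l,s_l+1].\tag{3.2}$$
Finally, $b'$ is bounded. Hence $b(s)=b(\log n)+O(e^{-s})$ for $\log n\le s\le\log(n+1)$.

For (ii), it suffices by Theorem 2.1 to rule out $\delta_n=O(n^{-\xi})$ for every $\xi\in(0,1)$. Suppose that such a bound holds. Then $b(s)=O(e^{-\xi s})$ as $s\to\infty$, so $\hat b$ is analytic near zero. By (3.1), $\hat R$ extends meromorphically to a neighborhood of zero. Being bounded as $z\downarrow0$, it is analytic there. The same is then true of $\int_0^\infty e^{-zs}R(s)\,ds$.

Landau's theorem states that the Laplace transform of a nonnegative function is singular at its abscissa of convergence (Widder, 1941, Chapter II, Theorem 5b). It follows that $\int_0^\infty e^{\zeta s}R(s)\,ds<\infty$ for some $\zeta>0$. By (3.2), this integral is at least $c2^{\zeta l}/a_l$ for all large $l$, which contradicts (A4).

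For (iii), suppose that $\delta_n=O((\log n)^{-A'})$ for every $A'$. Then $b$ has absolute moments of all orders, so $\hat b$ is infinitely differentiable on $[0,\eta_0)$. Write $z\hat\nu(z)=z^jh(z)$, with $h$ analytic and $h(0)\ne0$. By (3.1), $z^j\hat R(z)$ is infinitely differentiable on some interval $[0,\zeta)$, and it is $O(z^j)$. Taylor's formula shows that $\hat R$ is infinitely differentiable on $[0,\zeta)$. By monotone convergence, $\int_0^\infty s^mR(s)\,ds<\infty$ for every $m$. This contradicts (3.2) when $m>A$. □

The condition $\nu=0$ is restrictive. By (2.1), it fails for the median with a normal $g$ whenever $\mathrm E\varepsilon\ne0$. In many families it is equivalent to symmetry.

COROLLARY 3.1. *Suppose that* (A1)–(A4) *hold, $\tau=1/2$, and $g$ is symmetric and strictly decreasing on $(0,\infty)$. Suppose that each set $\{f_0>tg\}$, $t>0$, is an interval or the complement of an interval. Then the posterior of the intercept converges at a polynomial rate if and only if $f_0$ is symmetric.*

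PROOF. The measure $e^{-t}\nu(dt)$ is the image of $g'(x)\,dx$ under $\log(f_0/g)$. Hence $\nu=0$ if and only if
$$\int_{\{f_0>tg\}}g'(x)\,dx=0\qquad\text{for all }t>0 .$$
The integral of $g'$ over a nondegenerate interval vanishes exactly when the interval is symmetric about zero. Since $\int g'=0$, the same holds for its complement. Thus $\nu=0$ if and only if $f_0/g$ is even, and Theorem 3.1 applies. □

REMARK 3.1. The corollary covers every finite location mixture of $g$ with median zero, when $g$ is normal or logistic. Indeed, $f_0/g$ is then a convex function of $x$ in the first case, and of $\tilde G(x)$ in the second.

## 4 Parameters of Power Growth

Now let $a_l=\kappa l^\gamma$, where $\kappa>0$ and $\gamma>1$. Let $y_n$ solve $\kappa y^\gamma2^y=n$, so that $y_n\sim\log_2n$. Define two functions of period one by
$$P_0(y)=\sum_{l\in\mathbb Z}\Phi\big((y-l)\log2\big),\qquad P_1(y)=\gamma\sum_{l\in\mathbb Z}(y-l)\,(\Phi+\Phi')\big((y-l)\log2\big).$$
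Put $\omega_k=2\pi k/\log2$, and recall that $\hat\nu(z)=\int e^{zt}\nu(dt)$.

THEOREM 4.1. *Suppose that* (A1)–(A3) *hold and $a_l=\kappa l^\gamma$ with $\gamma>1$. Then the displacement in Theorem 2.1 satisfies*
$$\delta_n=-(1+o(1))\frac{\tau(1-\tau)}{2\kappa f_0(0)^2\,y_n^\gamma}\Big\{P_0(y_n)+\frac{P_1(y_n)}{y_n}+O\big(y_n^{-\min(\gamma,2)}\big)\Big\}.\tag{4.1}$$
*The functions $P_0$ and $P_1$ are real analytic, with*
$$P_0(y)=\sum_{k\ne0}\frac{i\pi\omega_k^2\,\hat\nu(i\omega_k)\,e^{2\pi iky}}{2\log2\,(1+i\omega_k)\sinh(\pi\omega_k)},\qquad\int_0^1P_1(y)\,dy=-\frac{\gamma\,\nu(\mathbb R)}{2(\log2)^2}.\tag{4.2}$$
*Consequently:*

(i) *if $\hat\nu(i\omega_k)\ne0$ for some $k\ne0$, the limit points of $(\log n)^\gamma\delta_n$ form a bounded interval with zero in its interior;*

(ii) *if $\hat\nu(i\omega_k)=0$ for all $k\ne0$ and $\nu(\mathbb R)\ne0$, then $0<\limsup(\log n)^{\gamma+1}|\delta_n|<\infty$.*

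*Along a set of integers of logarithmic density one, $|\delta_n|$ equals $(\log n)^{-\gamma+o(1)}$ in case* (i) *and $(\log n)^{-\gamma-1+o(1)}$ in case* (ii). *Along this set, the coverage of equal-tailed credible intervals for $\alpha$ tends to zero.*

PROOF. Apply (2.3) with $s=\log n$, and write $y=y_n$. Then
$$s-s_l=(y-l)\log2+\gamma\log(y/l),\qquad\frac1{2a_l}=\frac{(y/l)^\gamma}{2\kappa y^\gamma}.$$
The terms with $|l-y|>y/2$ contribute $O(e^{-cy})$, and the error terms in (2.3) sum to $O(y^{-2\gamma})$. For $|l-y|\le y/2$, put $x=(y-l)\log2$. Taylor's formula gives
$$(y/l)^\gamma\,\Phi(s-s_l)=\Phi(x)+\frac{\gamma(y-l)}y(\Phi+\Phi')(x)+O\big(y^{-2}e^{-c|x|}\big).$$
Summing over $l$ and using (2.2) proves (4.1).

Let $h(x)=\frac12\{\log(1+x)-x/(1+x)\}$. Then $W(t)=e^{-t}h(e^t)$ and $h'(x)=x/\{2(1+x)^2\}$. Integration by parts gives
$$\int e^{-i\omega t}W(t)\,dt=\frac1{2(1+i\omega)}\int_0^\infty\frac{x^{-i\omega}}{(1+x)^2}\,dx=\frac{\pi\omega}{2(1+i\omega)\sinh(\pi\omega)}.$$
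In particular $\int W=1/2$, and
$$\int e^{-i\omega x}\Phi(x)\,dx=\frac{i\pi\omega^2\,\hat\nu(i\omega)}{2(1+i\omega)\sinh(\pi\omega)}.\tag{4.3}$$
Poisson summation now gives the series for $P_0$. The transform (4.3) and its derivative decay exponentially, so $P_0$ and $P_1$ are real analytic. Further, $\int\Phi=0$ and $\int x\Phi(x)\,dx=-\nu(\mathbb R)\int W$. These give the mean of $P_1$.

In case (i), $P_0$ has mean zero and is not identically zero. In case (ii), $P_0\equiv0$ and $P_1\not\equiv0$. The derivative of $y_n$ with respect to $\log n$ tends to $1/\log2$. Hence $y_n$ modulo one is dense, and is equidistributed in the sense of logarithmic density. This proves (i) and (ii).

Finally, let $P=P_0$ in case (i) and $P=P_1$ in case (ii). Since $P$ has finitely many zeros in a period, the set $\{n:|P(y_n)|\ge1/\log y_n\}$ has logarithmic density one. The last assertions follow from (4.1) and Remark 2.1. □

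REMARK 4.1. A perfect prior guess does not help at quantiles other than the median. If $f_0=g$, Definition 2.1 gives
$$\hat\nu(z)=g(0)\,(1+z^{-1})\big\{(2\tau)^z-(2-2\tau)^z\big\}.$$
Thus, for $\tau\ne1/2$, case (ii) holds if $\tau/(1-\tau)$ is an integer power of two, and case (i) holds otherwise. With $a_l=\kappa l^2$, the error has order $(\log n)^{-2}$ at the first quartile and $(\log n)^{-3}$ at the first tertile.

REMARK 4.2. The oscillation is very small: (4.2) gives $\sup|P_0|\le4\times10^{-11}|\nu|(\mathbb R)$. Although it eventually determines the rate in case (i), it has no numerical importance. The mean of $P_1$ contains no such small factor. For the median and a normal $g$ with variance $\sigma^2$, its contribution to (4.1) is
$$-\frac{\gamma\,\mathrm E\varepsilon}{16(\log2)^2\,\kappa\,\sigma^2f_0(0)^2\;y_n^{\gamma+1}}.$$
This term moves the intercept away from the mean of the errors.

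## 5 Arbitrarily Slow Convergence

The usual sufficient condition for the Kullback-Leibler property of a Polya tree is $\sum a_l^{-1/2}<\infty$. It allows occasional stages with a small parameter, and such stages can slow the posterior as much as we please.

THEOREM 5.1. *Suppose that* (A1)–(A3) *hold and $\nu\ne0$. For every positive sequence $r_n\to0$, there are parameters $a_l\le l^3$, with $\sum a_l^{-1/2}<\infty$, such that*
$$\Pi_n\{|\alpha-\alpha_0|\le r_n\}\to0$$
*in probability along a subsequence.*

PROOF. By (4.3), there is $x$ with $\Phi(x)\ne0$. Choose integers $l_1\ge2$ and $l_j\ge2l_{j-1}$, so large that $r_n\le j^{-4}$ for all $n\ge2^{l_j}e^x$. Put $a_{l_j}=j^3$, and $a_l=l^3$ for all other $l$. Then $\sum a_l^{-1/2}<\infty$ and (A4) holds.

Let $n_j=\lceil\exp(s_{l_j}+x)\rceil$, and apply (2.3) at $s=\log n_j$. Stage $l_j$ contributes $(\Phi(x)+o(1))/(2j^3)$. The stages with $a_l=l^3$ contribute $O(l_j^{-3})=O(8^{-j})$. For $i\ne j$ we have $|s_{l_i}-s_{l_j}|\ge2^{\max(i,j)-1}\log2$, so the remaining stages contribute $o(j^{-3})$.

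Hence $|\delta_{n_j}|\ge cj^{-3}$ for large $j$, whereas $r_{n_j}+n_j^{-\rho}=o(j^{-3})$. Theorem 2.1 completes the proof. □

REMARK 5.1. Take $\tau\ne1/2$, a shifted logistic density $f_0=g$, and $X$ uniform on $[-1,1]^d$. Then $\nu\ne0$ by Remark 4.1. The design condition of Theorem 3.1 of Wu and Ghosal (2008) holds. Their envelope condition holds with $f_0$ as the envelope, because $\log f_0$ is Lipschitz.

Their support condition also holds. When $\sum a_l^{-1/2}<\infty$, every density at finite Kullback-Leibler divergence from the center lies in the Kullback-Leibler support of the tree (Lavine, 1994; Ghosal *et al.*, 1999), and we apply this on each side of zero. Thus no rate can be added to their conclusion, even for Polya trees centered at the truth.

## 6 Discussion

The Kullback-Leibler property says that learning the error density costs $o(n)$ in log marginal likelihood. A rate for the intercept depends on how this cost varies with the intercept. For the Polya trees studied here we computed that variation, and found that it vanishes to first order when $\nu=0$. Symmetry and a quantile constraint therefore lead to the same consistency theorem, but to very different rates.

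Our results are asymptotic, and by Remark 4.2 the displacement can be smaller than the sampling error at moderate sample sizes. We have not sought the best exponent $\rho$, either for the slope or for the intercept when $\nu=0$. We have also kept the centering density fixed. Mixtures over its scale, as in Hanson and Johnson (2002), exponentially growing parameters, and errors violating (A3) are not covered.

## 7 Appendix

We first record some regularity properties. Let $q_\theta=(f_\theta/\tilde g)\circ\tilde G^{-1}$ be the density of $u_i(\theta)=\tilde G(e_i(\theta))$, and let $Q_\theta$ be its law.

LEMMA 7.1. *Under* (A1)–(A3), *$g$ and $f_0$ are bounded and $\psi^2\le C(1+|\log g|)$. The variable $\sup_{|v|\le1}g(\varepsilon+v)^{-\eta_0}$ is integrable. Uniformly over $\theta,\theta'\in B_0$:*

(i) *$\int q_\theta^{1+\eta_0}\le C$ and $\|q_\theta-q_{\theta'}\|_1\le C\|\theta-\theta'\|$;*

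(ii) *if $\bar q_\theta$ is obtained by averaging $q_\theta$ over the cells of level $m\ge1$, then $\|q_\theta-\bar q_\theta\|_1\le C2^{-m\eta_0/2}$.*

PROOF. By (A2),
$$\log g(x+v)\ge\log g(x)+v\psi(x)-Cv^2.\tag{7.1}$$
Exponentiating and integrating over $|v|\le1$ shows that $g$ is bounded. Maximizing the right side over $v$ then gives the bound on $\psi^2$. Using this bound in (7.1) gives $g(x+v)\ge cg(x)^2$ for $|v|\le1$, which proves the integrability assertion. Since $f_0'$ is integrable, $f_0$ is bounded and its translates are Lipschitz in $L_1$. Part (i) follows.

For (ii), note that $g^2\circ\tilde G^{-1}$ is Lipschitz, because $g|\psi|$ is bounded. On any cell where $g\circ\tilde G^{-1}$ takes a value below $2^{-m/2}$, it is therefore at most $C2^{-m/2}$ throughout. By Markov's inequality, these cells have total $Q_\theta$-probability at most $C2^{-m\eta_0/2}$.

The variations of $q_\theta$ within the other cells sum to at most
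$$C2^{m/2}\int(|f_\theta'|+f_\theta|\psi|)\le C2^{m/2}.$$
These cells therefore contribute at most $C2^{-m/2}$ to $\|q_\theta-\bar q_\theta\|_1$. □

PROOF OF LEMMA 2.1. Put $N=N_-+N_+$ and $V=(N_+-N_-)/(2a+N)$. We have
$$w_a(j+1,k)-w_a(j,k)=\log\frac{2(a+j)}{2a+j+k}.\tag{7.2}$$
Differentiating the Poisson expectation gives
$$c_a'(\lambda)=\mathrm E\Delta(N),\qquad\Delta(N)=-\tfrac12\mathrm E\{\log(1-V^2)\mid N\}\ge0 .$$
As $c_a(0)=0$, this shows that $k_a\ge0$.

Given $N$, the variable $N_+-N_-$ is a sum of $N$ independent random signs. We have $1-V^2\ge3/4$ except with conditional probability at most $2e^{-N/8}$, and always $1-V^2\ge c/(1+N)$. Hence $\mathrm E\{(1-V^2)^{-2}\mid N\}\le C$. Since $0\le-\log(1-V^2)-V^2\le V^4/(1-V^2)$, the Cauchy-Schwarz inequality yields
$$\Delta(N)=\frac N{2(2a+N)^2}+O\Big(\frac{N^2}{(a+N)^4}\Big).\tag{7.3}$$

The Poisson lower tail bound gives $\mathrm E(a+N)^{-j}\le C_j(a+\lambda)^{-j}$ for each $j$. A second order Taylor expansion then gives
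$$\mathrm E(2a+N+1)^{-2}=(2a+\lambda)^{-2}+O((a+\lambda)^{-3}).$$
Using the identity $\mathrm E\{N\varphi(N)\}=\lambda\,\mathrm E\varphi(N+1)$ in (7.3), we obtain
$$c_a'(\lambda)=\frac\lambda{2(2a+\lambda)^2}+O\Big(\frac\lambda{(a+\lambda)^3}\Big).$$
Also by (7.3),
$$|c_a''(\lambda)|=|\mathrm E\{\Delta(N+1)-\Delta(N)\}|\le C(a+\lambda)^{-2}.$$

Put $x=\lambda/(2a)$, and let $h$ be as in the proof of Theorem 4.1. Integration gives $c_a(\lambda)=h(x)+O(a^{-1}\min(x^2,1))$. For $\lambda=e^t$ we have $x=e^v$ and
$$k_a=c_a/\lambda,\qquad k_a'=c_a'-c_a/\lambda,\qquad k_a''=\lambda c_a''-c_a'+c_a/\lambda .$$
The stated estimates follow.

Finally, let $U=f_0(\varepsilon)/\tilde g(\varepsilon)$. Then $\mathrm EU^{-1}=1$, $\mathrm EU^{2\eta_0}<\infty$ and $\mathrm E\psi(\varepsilon)^2<\infty$. By the Cauchy-Schwarz inequality, $\mathrm E\{|\psi(\varepsilon)|U^{\pm\eta_0}\}<\infty$. This proves the assertion about $\nu$. □

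PROOF OF LEMMA 2.2. For a finite configuration of points in $(0,1)$, let $N_I$ be the number of points in a cell $I$, and let $I_\pm$ be the halves of $I$. Put
$$S=\sum_{l\ge2}\ \sum_{I\text{ of level }l-1}w_{a_l}(N_{I_-},N_{I_+}).$$
Let $S_L$ be the same sum restricted to $l\le L$. Write $S(\theta)$ and $S_L(\theta)$ for their values at the points $u_i(\theta)$. Integrating out the beta variables (Lavine, 1992) gives
$$\ell_n(\theta)=\sum_i\log g(e_i(\theta))+S(\theta).$$
A cell containing at most one point contributes zero to $S$. By (7.2), adding a point to a cell $I$ of level $l-1$ changes its term, in absolute value, by at most
$$\log\{1+N_I/(2a_l)\}.\tag{7.4}$$

*Step 1: truncation and discretization.* By Lemma 7.1(i) and Hölder's inequality, $Q_\theta(A)\le C|A|^c$ for every Borel set $A$, where $|A|$ is its Lebesgue measure. Choose $L=O(\log n)$, with $2^L\ge n^3$, so that every cell of level $L$ has $Q_\theta$-probability at most $n^{-3}$.

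Take an $n^{-J}$-net of $B_0$ of polynomial size, where $J\ge1$ is fixed. If $\|\theta-\theta'\|\le n^{-J}$, then $|u_i(\theta)-u_i(\theta')|\le C_1n^{-J}$. We choose $J$ so large that the $C_1n^{-J}$-neighborhood of the endpoints of the cells of level $L$ has $Q_\theta$-probability at most $n^{-2}$, for all $\theta\in B_0$.

For a net point $\theta'$, call $i$ exceptional if $u_i(\theta')$ lies in this neighborhood, or shares its cell of level $L$ with some $u_j(\theta')$, $j<i$. Given the earlier observations, this has probability at most $2n^{-2}$. Hence, with probability tending to one, no net point has more than $\log n$ exceptional indices.

On this event, let $\|\theta-\theta'\|\le n^{-J}$ and delete the exceptional observations. The remaining points occupy distinct cells of level $L$, and these cells are the same at $\theta$ and $\theta'$. For these points, $S(\theta)=S_L(\theta')$.

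Now restore the deleted observations one at a time. No cell of level $L$ ever contains more than $1+\log n$ points. By (7.4), each restoration changes either side by at most
$$CL\log n+C(1+\log n)\sum_{l>L}a_l^{-1}=O(\log^2n).$$
Thus $S(\theta)=S_L(\theta')+O(\log^3n)$, uniformly.

*Step 2: concentration.* By (7.4), changing one observation changes $S_L(\theta')$ by $O(\log^2n)$. The bounded differences inequality and a union bound show that, with probability tending to one,
$$|S_L(\theta')-\mathrm ES_L(\theta')|\le\sqrt n\log^3n$$
at all net points.

By Lemma 7.1, $\log g(e_i(\theta))$ has uniformly exponential tails, and is Lipschitz in $\theta$ with an integrable Lipschitz constant. Bernstein's inequality on the net therefore gives
$$\sup_{\theta\in B_0}\Big|\sum_i\log g(e_i(\theta))-n\int f_\theta\log g\Big|=O_P(\sqrt n\log n).$$

*Step 3: the mean.* For a density $q$ on $(0,1)$ with law $Q$, define
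$$\Lambda_n(q)=\int q\log q-\sum_{H\text{ of level }1}Q(H)\log\{2Q(H)\}-\int q\,R(\log n+\log q).$$
Fix $\theta\in B_0$. Take $m=\lfloor\frac12\log_2n\rfloor$, and write $\bar q=\bar q_\theta$.

The sample can be coupled with a Poisson process of intensity $n\bar q$ so that the number of unmatched points has $L_2$-norm $O(n\|q_\theta-\bar q\|_1+\sqrt n)$. To do so, couple the points one by one maximally, and then adjust their number. By (7.4) and Lemma 7.1(ii), this replacement changes $\mathrm ES_L$ by $O(n^{1-c})$. We compute the mean for the Poisson process.

For the stages $l\le m$ we use, with $N=j+k$,
$$w_a(j,k)=j\log(2j/N)+k\log(2k/N)+O\big((1+a)\log(2+N)\big).\tag{7.5}$$
To see this, write $e^{w_a(j,k)}=2^N\mathrm E\{T^j(1-T)^k\}$ with $T\sim\mathrm{Beta}(a,a)$. Maximizing over $T$ gives the upper bound. For the lower bound, restrict $T$ to $[(j+1/4)/(N+1),(j+3/4)/(N+1)]$. On this interval the integrand is at least $e^{-1}$ times its maximum, and the beta density is at least $c(4N+4)^{-2a}$.

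The main terms in (7.5) telescope to
$$\sum_{I\text{ of level }m}N_I\log(2^mN_I)-\sum_{H\text{ of level }1}N_H\log(2N_H).$$
For a Poisson variable with mean $\lambda$, we have $0\le\mathrm EN\log N-\lambda\log\lambda\le1$. By (A4), the stages $l\le m$ thus contribute $n$ times the first two terms of $\Lambda_n(\bar q)$, with an error $O(n^{1/2+o(1)})$.

For $l>m$, the intensity is constant on each cell of level $l-1$. The mean contribution of stage $l$ is therefore exactly
$$-2^{l-1}\int c_{a_l}\big(n\bar q\,2^{1-l}\big)=-n\int\bar q\;k_{a_l}\big(\log n+\log\bar q-(l-1)\log2\big).\tag{7.6}$$
We have $\bar q\le2^m$ and, by the proof of Lemma 2.1, $c_{a_l}(\lambda)\le C\min\{\lambda^2,\log(2+\lambda)\}$. Hence the expressions (7.6) for $l\le m$ and for $l>L$ sum to $O(\sqrt n\log n)$. Adding them completes the series defining $R$. We conclude that, uniformly on $B_0$,
$$\mathrm ES_L(\theta)=n\Lambda_n(\bar q_\theta)+O(n^{1-c}).$$

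*Step 4: continuity.* Let $q_1$ and $q_2$ be densities whose $L_{1+\eta_0}$-norms are bounded by a fixed constant. We claim that
$$|\Lambda_n(q_1)-\Lambda_n(q_2)|\le C\|q_1-q_2\|_1^{1/2}\log n+Cn^{-\eta_0/2}.\tag{7.7}$$
The function $x\mapsto xR(\log n+\log x)$ is Lipschitz, uniformly in $n$. For $x,y\in[0,n]$,
$$|x\log x-y\log y|\le C|x-y|^{1/2}+C|x-y|\log n .$$
The set where $\max(q_1,q_2)>n$ contributes $O(n^{-\eta_0/2})$ to the entropy integrals. These facts prove (7.7).

By Lemma 7.1 and (7.7), we may replace $\bar q_{\theta'}$ first by $q_{\theta'}$ and then by $q_\theta$, at a cost $O(n^{-c})$ in $\Lambda_n$. Finally, a change of variables gives
$$\int f_\theta\log g+\Lambda_n(q_\theta)=\int f_0\log f_0-D_n(\theta).$$
Together with Steps 1–3, this proves the first assertion. The second follows from the same identity, (7.7), and the Lipschitz continuity of $\theta\mapsto\int f_\theta\log g$. □

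PROOF OF LEMMA 2.3. First let $\beta=0$. Then $D_n(\alpha,0)=\mathrm{kl}(F_0(\alpha),\tau)+C_n(\alpha,0)$, and $C_n(\alpha,0)$ equals
$$\int_{-\infty}^\alpha f_0(x)R\Big(\log\frac{2\tau nf_0(x)}{g(x-\alpha)}\Big)dx+\int_\alpha^\infty f_0(x)R\Big(\log\frac{2(1-\tau)nf_0(x)}{g(x-\alpha)}\Big)dx .$$
The integrands and their first two derivatives in $\alpha$ are dominated by
$$Cf_0(x)\Big\{1+\sup_{|v|\le1}\psi(x+v)^2\Big\},$$
which is integrable by Lemma 7.1. For each $x$, they tend to zero uniformly in $\alpha$, because $R$, $R'$ and $R''$ vanish at infinity. The boundary terms at $x=\alpha$ tend to zero for the same reason. Thus $C_n(\cdot,0)$ and its first two derivatives tend to zero uniformly. In particular, $D_n(0)\to0$.

Differentiation at zero gives
$$\frac{\partial C_n}{\partial\alpha}(0,0)=\int f_0\,\psi\,R'\Big(\log n+\log\frac{f_0}{\tilde g}\Big)+f_0(0)\{R(\log n+t_-)-R(\log n+t_+)\}=b(\log n).$$
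At zero, the function $\alpha\mapsto\mathrm{kl}(F_0(\alpha),\tau)$ has first derivative zero and second derivative $f_0(0)^2/\{\tau(1-\tau)\}$. Hence, for large $n$, $D_n(\cdot,0)$ is uniformly strongly convex on a fixed neighborhood of zero. Its minimizer $\delta_n$ there tends to zero. The mean value theorem, applied to the derivative between $0$ and $\delta_n$, gives (2.2).

It remains to show that $D_n(\alpha,\beta)-D_n(\alpha,0)\ge c\|\beta\|^2$ on a small ball. We treat the three parts of $D_n$ in turn.

The difference $\int f_0\log f_0-\int f_\theta\log f_\theta$ is the mean Kullback-Leibler divergence of $f_0(\cdot+\alpha+X^T\beta)$ from $f_\theta$. Pinsker's inequality, applied to the set $(-\infty,-\alpha]$, bounds it below by
$$2\,\mathrm{var}\,F_0(X^T\beta)\ge c_1\|\beta\|^2 .$$

Since $\mathrm EX=0$, we have $F_\theta(0)=F_0(\alpha)+O(\|\beta\|^2)$. By convexity of $\mathrm{kl}(\cdot,\tau)$,
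$$\mathrm{kl}(F_\theta(0),\tau)-\mathrm{kl}(F_0(\alpha),\tau)\ge-C|\alpha|\,\|\beta\|^2.$$
On a sufficiently small ball, this is at least $-c_1\|\beta\|^2/3$.

Finally, again because $\mathrm EX=0$,
$$|f_\theta(e)-f_0(e+\alpha)|\le C\|\beta\|^2\,\mathrm E\int_0^1|f_0''(e+\alpha+vX^T\beta)|\,dv .$$
The derivative of $x\mapsto xR(\log n+\log\{x/\tilde g(e)\})$ is bounded. For any fixed $T$, it tends to zero uniformly over $|e|\le T$ and $x\ge\min_{|y|\le T+1}f_0(y)$. Therefore
$$|C_n(\alpha,\beta)-C_n(\alpha,0)|\le C\|\beta\|^2\Big\{o(1)+\int_{|x|>T-1}|f_0''(x)|\,dx\Big\}.$$
This is at most $c_1\|\beta\|^2/3$ if $T$, and then $n$, are large. Adding the three bounds completes the proof. □

## References

AMEWOU-ATISSO, M., GHOSAL, S., GHOSH, J. K. and RAMAMOORTHI, R. V. (2003). Posterior consistency for semi-parametric regression problems. *Bernoulli* **9**, 291–312.

CASTILLO, I. (2012). Semiparametric Bernstein-von Mises theorem and bias, illustrated with Gaussian process priors. *Sankhyā A* **74**, 194–221.

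CASTILLO, I. (2017). Pólya tree posterior distributions on densities. *Ann. Inst. H. Poincaré Probab. Statist.* **53**, 2074–2102.

CASTILLO, I. and ROUSSEAU, J. (2015). A Bernstein-von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.* **43**, 2353–2383.

CHAE, M., KIM, Y. and KLEIJN, B. J. K. (2019). The semi-parametric Bernstein-von Mises theorem for regression models with symmetric errors. *Statist. Sinica* **29**, 1465–1487.

CLARKE, B. S. and BARRON, A. R. (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inform. Theory* **36**, 453–471.

DIACONIS, P. and FREEDMAN, D. (1986). On the consistency of Bayes estimates (with discussion). *Ann. Statist.* **14**, 1–67.

DOSS, H. (1985). Bayesian nonparametric estimation of the median. II: Asymptotic properties of the estimates. *Ann. Statist.* **13**, 1445–1464.

FLAJOLET, P., GOURDON, X. and DUMAS, P. (1995). Mellin transforms and asymptotics: harmonic sums. *Theoret. Comput. Sci.* **144**, 3–58.

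GHOSAL, S., GHOSH, J. K. and RAMAMOORTHI, R. V. (1999). Consistent semiparametric Bayesian inference about a location parameter. *J. Statist. Plann. Inference* **77**, 181–193.

HANSON, T. and JOHNSON, W. O. (2002). Modeling regression error with a mixture of Polya trees. *J. Amer. Statist. Assoc.* **97**, 1020–1033.

KOENKER, R. and BASSETT, G. (1978). Regression quantiles. *Econometrica* **46**, 33–50.

KRAFT, C. H. (1964). A class of distribution function processes which have derivatives. *J. Appl. Probab.* **1**, 385–388.

LAVINE, M. (1992). Some aspects of Polya tree distributions for statistical modelling. *Ann. Statist.* **20**, 1222–1235.

LAVINE, M. (1994). More aspects of Polya tree distributions for statistical modelling. *Ann. Statist.* **22**, 1161–1176.

SCHWARTZ, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4**, 10–26.

SHENOY, N. and WEINSTEIN, A. (2026). Posterior consistency of Pólya trees for deconvolution under the linear model. arXiv:2606.11406.

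WALKER, S. G. and MALLICK, B. K. (1999). A Bayesian semiparametric accelerated failure time model. *Biometrics* **55**, 477–483.

WIDDER, D. V. (1941). *The Laplace Transform.* Princeton University Press, Princeton.

WU, Y. and GHOSAL, S. (2008). Posterior consistency for some semi-parametric problems. *Sankhyā* **70**, Part 3.
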